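# Sharp Contraction Factors for Block Coordinate Descent in a Valley

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case rate at which cyclic block coordinate descent is drawn toward the floor of a straight quadratic valley with symmetric sides. For any number of blocks and any direction of the valley, the asymptotic contraction factor per pass is at most $1/8$, as conjectured by Mohlenkamp, Young and Bárány. Equality holds only for three blocks that share the valley direction equally. The rate also governs the transient: $k$ passes multiply the distance to the limiting line by at most $C8^{-k}$, with $C$ an absolute constant. For asymmetric sides we give the progress rate for arbitrary blocks and directions, and we show that the factor exceeds $1/8$ by at most an absolute constant times the relative asymmetry in the Frobenius norm. Finally, we find the exact worst-case transverse factor at quadratic sinks and saddles with symmetric sides, when the ratio of longitudinal to transverse curvature lies in $(-2,1)$. The worst case is either three equal blocks or the limit of infinitely many.

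**Keywords:** Block Coordinate Descent, Gauss–Seidel iteration, Valley, Contraction factor, Zeros of polynomials

**AMS Subject Classification (2020):** 65K10; 65F10; 37N30; 30C15

## 1 Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R$ is to be minimized and that its argument is split into $d\ge2$ blocks, $\mathbf x=(\mathbf x_1;\dots;\mathbf x_d)$. Block coordinate descent (BCD) minimizes $f$ exactly over $\mathbf x_1$, then over $\mathbf x_2$, and so on cyclically. Following [8], one block minimization is a **micro-step** and one cycle is a **pass**.

Mohlenkamp, Young and Bárány [8] studied BCD in a narrow valley as a model for the slow phases of alternating least squares. The iterates approach a line parallel to the valley floor and drift along it. The drift per pass was computed for symmetric sides in [8, Theorem 2.3]. For asymmetric sides it was computed in [8, Theorem 2.10], assuming blocks of size one and a maximally diagonal direction.

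Less was established about the approach. The general result, [8, Theorem 2.1], gives a contraction factor below $1$. For symmetric sides, the bound $1/8$ was proved for $d\le3$, checked numerically for maximally diagonal directions with $d\le100$, and conjectured in general. We know of no later progress on this conjecture.

On a quadratic, BCD is the block Gauss–Seidel method, whose qualitative behavior on singular systems is classical [2, 5]. There is an exact identity for the energy norm of one pass [12], and there are worst-case estimates in terms of the condition number and the dimension [9]. These do not locate the eigenvalues that the conjecture concerns. Closest to our calculation is the work of Sun and Ye [11] (see also [7]), who reduce the spectrum to a scalar equation for matrices with unit diagonal and constant positive off-diagonal entries. There the weights are equal, and the rank-one term has the opposite sign to the one in a valley.

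We address three questions:

- Does the bound $1/8$ hold in every symmetric valley?
- Does it describe the first few passes, or can the transient lengthen with the dimension?
- What replaces it when the sides are asymmetric, or when the floor has a minimum or a maximum?

Section 2 treats straight quadratic valleys with unit direction $\mathbf v=(\mathbf v_1;\dots;\mathbf v_d)$, where every $\mathbf v_i\neq\mathbf 0$. We prove the following.

- With symmetric sides, the contraction factor is at most $1/8$. Equality holds exactly when $d=3$ and $|\mathbf v_1|=|\mathbf v_2|=|\mathbf v_3|$ (Theorem 2.3).
- With symmetric sides, $k$ passes multiply the distance to the limiting line by at most $C8^{-k}$, for an absolute constant $C$ (Theorem 2.8).
- With arbitrary sides, the factor exceeds $1/8$ by at most an absolute constant times the relative asymmetry of the Hessian in the Frobenius norm (Theorem 2.11). Both progress formulas of [8] are cases of one elementary identity (Proposition 2.1).

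Section 3 treats a quadratic sink or saddle with curvature $\epsilon$ along $\mathbf v$ and curvature $\sigma$ in all orthogonal directions. Put $s=1-\epsilon/\sigma$. For $0<s<3$, the supremum of the transverse contraction factor, over all blocks and directions for which the micro-steps are uniquely defined, is

$$\max\left\{\left(\frac{2}{1+\sqrt{12/s-3}}\right)^{3},\ \frac1{R_\infty(s)}\right\}$$

(Theorem 3.1). Here $R_\infty(s)$ is the least modulus of a nonreal solution of $e^{s(z-1)}=z$. The valley corresponds to $s=1$, where the two terms are $1/8$ and approximately $1/8.076$. Thus the conjectured bound is attained at $d=3$ and nearly attained again as $d\to\infty$.

Section 4 discusses consequences and limitations.

## 2 BCD Dynamics in a Valley

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms and arguments take their principal values.

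### 2.1 The Model Problem

We use the valley model of [8],

$$f(\mathbf x)=\epsilon\,\mathbf v^T\mathbf x+\tfrac12\mathbf x^TH\mathbf x. \tag{1}$$

Here $|\mathbf v|=1$ and $H$ is symmetric positive semidefinite with nullspace $V=\operatorname{span}(\mathbf v)$. Throughout the paper, $d\ge2$ and every $\mathbf v_i$ is nonzero, so the diagonal blocks $H_{ii}$ in (1) are positive definite. Let $\Pi=I-\mathbf v\mathbf v^T$. The valley is **symmetric** if $H=\sigma\Pi$ for some $\sigma>0$.

### 2.2 The Limiting Line and the Progress Rate

Let $D$ be the block diagonal part of $H$, and let $A$ be its block lower triangular part, diagonal included. Then $A+A^T=H+D$, and a pass is given by

$$A(\mathbf x^{k+1}-\mathbf x^k)=-H\mathbf x^k-\epsilon\mathbf v. \tag{2}$$

Its linear part $M=I-A^{-1}H$ fixes $\mathbf v$. The motion across the valley is therefore governed by

$$T=\Pi M|_{V^\perp}.$$

The spectral radius $\rho_\perp$ of $T$ is the **contraction factor**.

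We recall from [8, Theorem 2.1] why $\rho_\perp<1$. If $\epsilon=0$, every micro-step that moves $\mathbf x$ decreases $\mathbf x^TH\mathbf x$, and some micro-step of the pass moves it unless $\mathbf x\in V$. Hence $T$ is a strict contraction in the norm $(\mathbf x^TH\mathbf x)^{1/2}$ on $V^\perp$.

It follows that, for any $\epsilon$, exactly one line $\ell=\mathbf x_*+V$ parallel to the floor is invariant under a pass, and

$$\operatorname{dist}(\mathbf x^k,\ell)=|T^k\Pi(\mathbf x^0-\mathbf x_*)|. \tag{3}$$

Linear drift along the nullspace is a known feature of stationary iterations on inconsistent systems [2]. Here its speed is explicit.

**Proposition 2.1.** *In every valley (1), $\mathbf x^{k+1}-\mathbf x^k\to-h\mathbf v$, where*

$$h=\frac{2\epsilon}{\sum_{i=1}^d\mathbf v_i^TH_{ii}\mathbf v_i}. \tag{4}$$

*Proof.* By (2), the increment depends only on $\Pi\mathbf x^k$. It therefore converges to the increment on $\ell$, which has the form $-h\mathbf v$. Multiplying (2) by $\mathbf v^T$ gives $h\,\mathbf v^TA\mathbf v=\epsilon$. Finally, $2\mathbf v^TA\mathbf v=\mathbf v^TD\mathbf v$. □

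For $H=\sigma\Pi$, the denominator in (4) is $\sigma\sum_{i\ne j}|\mathbf v_i|^2|\mathbf v_j|^2$. For blocks of size one with $v_i=1/\sqrt d$, it is $\operatorname{trace}(H)/d$. These are Theorems 2.3 and 2.10 of [8].

### 2.3 Dynamics in a Symmetric Valley

#### 2.3.1 Reduction to a polynomial

With Section 3 in mind, we allow

$$H=\sigma(I-s\,\mathbf v\mathbf v^T),\qquad p_i=s|\mathbf v_i|^2\in(0,1). \tag{5}$$

The **weights** $p_i$ sum to $s$, and a symmetric valley has $s=1$. The matrix $M$ is defined as before. Put

$$P(z)=\prod_{i=1}^d\bigl(1+p_i(z-1)\bigr). \tag{6}$$

**Lemma 2.2.** *For the Hessian (5),*

$$\det(I-zM)\prod_{i=1}^d(1-p_i)=\frac{P(z)-z}{1-z}. \tag{7}$$

*This polynomial has exactly one zero $z_0$ in $[0,\infty)$. That zero is simple and positive, and it equals $1$ when $s=1$.*

*Proof.* As observed in [8] for $s=1$, a micro-step makes $\mathbf x_i$ a multiple of $\mathbf v_i$. So $M$ maps $\mathbb R^n$ into the space of vectors $(c_1\mathbf v_1;\dots;c_d\mathbf v_d)$, and the determinant can be computed on that space. There $M$ acts by

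$$c_i^{\rm new}=\sum_{j\le i}p_jc_j^{\rm new}+\sum_{j>i}p_jc_j .$$

The left side of (7) is thus the determinant of the matrix with entries $\delta_{ij}-p_j$ for $j\le i$ and $-zp_j$ for $j>i$.

We evaluate it by a classical device. Add $tp_j$ to every entry of column $j$, for all $j$. This is a rank-one change, so the determinant is affine in $t$. The matrix is triangular at $t=1$ and at $t=z$, with determinants $1$ and $P(z)$. The value at $t=0$ gives (7).

The right side of (7) equals $1-Q(z)$, where $Q(z)=(P(z)-1)/(z-1)$. The coefficients of $P$ are positive and sum to $1$. Hence $Q$ has degree $d-1$ and positive coefficients, and $Q(0)<1$. Also $Q(1)=s$. The remaining claims follow. □

We call the other $d-2$ zeros of (7) the **transverse zeros**. They are the solutions of $P(z)=z$ outside $[0,\infty)$. When $s=1$, their reciprocals are the nonzero eigenvalues of $T$, with multiplicity.

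#### 2.3.2 The contraction factor for $d\ge2$

**Theorem 2.3.** *In every symmetric valley, $\rho_\perp\le1/8$. Equality holds if and only if $d=3$ and $p_1=p_2=p_3=1/3$.*

*Proof.* The argument rests on four lemmas, proved below. Consider any weights with sum at most $1$.

By Lemma 2.6, a nonreal solution of $P(z)=z$ on the circle $|z|=8$ yields a solution of two inequalities involving a single weight. By Lemma 2.7 these inequalities have no solution. By Lemma 2.5, with $s=1$ and $r=8$, the point $z=-8$ can be a solution only for the weights $(1/3,1/3,1/3)$.

Lemma 2.4 now shows that all transverse zeros satisfy $|z|\ge8$, and that the inequality is strict except possibly for those weights. For them, $P(z)-z=(z-1)^2(z+8)/27$, so equality holds. □

**Lemma 2.4.** *Let $r>0$. Suppose that, for every $\kappa\in(0,1)$, the weights $\kappa p_i$ have no transverse zero of modulus $r$. Then all transverse zeros for the weights $p_i$ have modulus at least $r$.*

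*Proof.* For $0<\kappa\le1$, the degree of (7) is constant and its positive zero is simple. So the multiset of transverse zeros depends continuously on $\kappa$. As $\kappa\to0$, the right side of (7) tends locally uniformly to $1$, and all its zeros tend to infinity. The transverse zeros thus start outside the circle and cannot cross it. □

The next lemma allows infinite products, which will be needed in Section 2.3.3.

**Lemma 2.5.** *Let $P(z)=e^{\gamma(z-1)}\prod_i(1+p_i(z-1))$, where $\gamma\ge0$, $0\le p_i<1$ and $\gamma+\sum_ip_i\le s$. Suppose that $r>1$ satisfies*

$$s(1+r)\le3(1+r^{1/3}),\qquad s(1+r)<10+\log r. \tag{8}$$

*If $P(-r)=-r$, then $\gamma=0$ and the nonzero weights are $s/3,s/3,s/3$.*

*Proof.* At $z=-r$, a finite odd number $j$ of the factors are negative, and the others lie in $[0,1]$. If $j=1$, then $|P(-r)|\le p_i(1+r)-1<r$ for the corresponding $i$. So $j\ge3$.

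The arithmetic–geometric mean inequality gives $r\le(s(1+r)/j-1)^j$, that is,

$$s(1+r)\ge j(1+r^{1/j}).$$

The right side is at least $2j+\log r$, so (8) excludes $j\ge5$. For $j=3$, (8) forces equality throughout. The three weights are then equal and sum to $s$. □

We next reduce a nonreal zero to a statement about one weight. This is in the spirit of Hoeffding's extremal results for sums of Bernoulli variables [4], whose generating function is (6). The connectedness step is the one used in proofs of Sion's minimax theorem [6, 10].

For $0<s<3$ and $z=re^{\mathrm i\theta}$, with $r>1$ and $0<\theta<\pi$, define

$$G(\tau)=\frac{\log\bigl(1+s\tau(z-1)\bigr)}{\tau}\quad(\tau>0),\qquad G(0)=s(z-1).$$

This function is jointly continuous in $\tau\ge0$ and $z$.

**Lemma 2.6.** *If such a $z$ satisfies $P(z)=z$ for weights with sum $s'\le s$, then there is $\tau\in[0,1/3)$ with*

$$\operatorname{Re}G(\tau)\ge\log r,\qquad \operatorname{Im}G(\tau)\ge\theta+2\pi. \tag{9}$$

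*If $s'<s$, one can take $\tau>0$ and both inequalities strict.*

*Proof.* The arguments of the factors in (6) are positive and sum to $\theta+2\pi j$ for an integer $j\ge0$. Let $P_i$ be the product of the first $i$ factors, with $P_0=1$. If $j=0$, then $P_1,\dots,P_d$ all have positive imaginary part. This contradicts the telescoping identity

$$\sum_{i=1}^dp_iP_{i-1}=\frac{P(z)-1}{z-1}=1.$$

Hence $j\ge1$.

Put $\alpha=(s/s')\log r$ and $\beta=(s/s')(\theta+2\pi)$. The average $\sum_i(p_i/s')G(p_i/s)$ has real part $\alpha$ and imaginary part at least $\beta$. So for each $\mu\in[0,1]$, the compact set

$$J_\mu=\bigl\{\tau\in[0,1/s]:\ \mu(\operatorname{Re}G(\tau)-\alpha)+(1-\mu)(\operatorname{Im}G(\tau)-\beta)\ge0\bigr\}$$

is nonempty. It is contained in $J_0\cup J_1$.

We claim that $J_\mu$ is an interval. Let $\psi(\tau)$ be $\tau$ times the expression defining $J_\mu$. With $\omega=s(z-1)$,

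$$|1+\tau\omega|^2\psi'(\tau)=\mu(\operatorname{Re}\omega+\tau|\omega|^2)+(1-\mu)\operatorname{Im}\omega-\bigl(\mu\alpha+(1-\mu)\beta\bigr)|1+\tau\omega|^2,$$

which is concave in $\tau$. Suppose $\tau_1<\tau_2<\tau_3$, with $\tau_1,\tau_3\in J_\mu$ and $\tau_2\notin J_\mu$. Since $\psi(0)=0$, we have $\psi'\ge0$ somewhere in $[0,\tau_1]$. (If $\tau_1=0$, this is the statement $0\in J_\mu$.) Also $\psi'<0$ somewhere in $(\tau_1,\tau_2)$, and $\psi'>0$ somewhere in $(\tau_2,\tau_3)$. A concave function cannot have these signs, which proves the claim.

If $J_0$ and $J_1$ were disjoint, each $J_\mu$ would meet exactly one of them. The sets $\{\mu:J_\mu\cap J_0\ne\emptyset\}$ and $\{\mu:J_\mu\cap J_1\ne\emptyset\}$ would then partition $[0,1]$ into two nonempty closed sets. So there is $\tau\in J_0\cap J_1$, and it satisfies (9).

Since $s\tau\le1$, the argument of $1+s\tau(z-1)$ is at most $\theta$. Thus $\tau\le\theta/(\theta+2\pi)<1/3$. If $s'<s$, both inequalities in (9) are strict, and continuity allows us to take $\tau>0$. □

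We record what (9) says when $0<\tau\le1/3$. Put

$$Y=sr,\qquad q=1-s\tau>0,\qquad u=q+\tau Ye^{\mathrm i\theta},\qquad\varphi=\arg u.$$

Since $\varphi<\theta$, the second inequality in (9) gives

$$\tau(\theta+2\pi)\le\varphi<\pi,\qquad \frac{2\pi\tau}{1-\tau}\le\varphi. \tag{10}$$

In particular, $\tau<1/3$. The first inequality gives $|u|\ge r^\tau>q$. From $\tau^2Y^2=(|u|-q)^2+4q|u|\sin^2(\varphi/2)$ we obtain

$$Y^2\ge B^2+qr^\tau K,\qquad\text{where}\quad B=\frac{r^\tau-1}{\tau}+s,\quad K=\frac{4\sin^2(\varphi/2)}{\tau^2}. \tag{11}$$

We will combine (11) with three elementary estimates:

$$8^\tau\ge\frac{1+\tau}{1-\tau}\qquad\text{if }0\le\tau\le\tfrac13, \tag{12}$$

$$K\ge b^2(1-\tau)\qquad\text{if }0<\tau\le\tfrac15,\quad 0<b\le\sqrt{60},\quad\tau b\le\varphi\le\pi, \tag{13}$$

$$K\ge\frac{8}{\tau(1-\tau)}\qquad\text{if }\tfrac15\le\tau\le\tfrac13,\quad\frac{2\pi\tau}{1-\tau}\le\varphi\le\pi. \tag{14}$$

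For (12), the logarithm of the right side is convex and equality holds at both endpoints. For (13), use $4\sin^2(x/2)\ge x^2-x^4/12$ with $x=\tau b$. For (14), put $x=\tau/(1-\tau)\in[1/4,1/2]$. On this interval $\sin^2(\pi x)$ is concave and equals $2x$ at both endpoints, so $\sin^2(\pi x)\ge2x$.

We also need

$$8\sin\theta<\theta+2\pi\ \text{ for }0\le\theta\le\tfrac{3\pi}8,\qquad \theta+2\pi>\sqrt{55}\ \text{ for }\theta\ge\tfrac{3\pi}8. \tag{15}$$

Indeed, $8\sin\theta-\theta$ increases on $[0,3\pi/8]$, and

$$64\sin^2(3\pi/8)=32+16\sqrt2<55<(19\pi/8)^2.$$

**Lemma 2.7.** *For $s=1$ and $r=8$, the inequalities (9) have no solution with $0<\theta<\pi$ and $0\le\tau\le1/3$.*

*Proof.* Suppose there is a solution. If $\theta\le3\pi/8$, then $\operatorname{Re}(z-1)>0$. Bounding an angle by its tangent gives $\operatorname{Im}G(\tau)\le8\sin\theta$, contrary to (9) and (15). Hence $\theta+2\pi>\sqrt{55}$.

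If $\tau=0$, then (9) gives $8\cos\theta\ge1+\log8>3$ and $8\sin\theta>\sqrt{55}$. This is impossible, since $9+55=64$.

If $\tau>0$, we contradict (11) by proving

$$\left(\frac{8^\tau-1}{\tau}+1\right)^2+(1-\tau)8^\tau K>64 \tag{16}$$

whenever $0<\tau<1/3$ and $\max\{\sqrt{55}\,\tau,\ 2\pi\tau/(1-\tau)\}\le\varphi\le\pi$. By (12), the left side of (16) is at least

$$\left(\frac{3-\tau}{1-\tau}\right)^2+(1+\tau)K.$$

For $\tau\le1/5$, (13) bounds this below by

$$(3+2\tau)^2+55(1-\tau^2)=64+\tau(12-51\tau)>64.$$

For $1/5\le\tau<1/3$, (14) bounds it below by

$$\left(\frac{3-\tau}{1-\tau}\right)^2+\frac{8(1+\tau)}{\tau(1-\tau)}=64+\frac{(1-3\tau)^2(8-7\tau)}{\tau(1-\tau)^2}>64.\qquad\square$$

#### 2.3.3 A uniform bound on the transient

The matrix $T$ need not be normal. Theorem 2.3 by itself would therefore allow a transient whose length grows with $d$. The next theorem excludes this.

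**Theorem 2.8.** *There is an absolute constant $C\ge1$ such that, in every symmetric valley and for every initial point,*

$$\operatorname{dist}(\mathbf x^k,\ell)\le C\,8^{-k}\operatorname{dist}(\mathbf x^0,\ell)\qquad(k\ge0).$$

*The number $8$ cannot be increased.*

*Proof.* Sharpness follows from the equality case of Theorem 2.3. By (3), it remains to bound $\|T^k\|$.

Lemma 2.9 below gives $\|T\|_F\le1$. Lemma 2.10 gives an absolute constant $\rho_1<1/8$ such that at most one eigenvalue of $T$ has modulus above $\rho_1$. Choose a complex Schur form

$$T=\begin{pmatrix}\lambda&\mathbf t^T\\0&T_1\end{pmatrix}$$

in which $|\lambda|\le1/8$ and the diagonal entries of $T_1$ have modulus at most $\rho_1$.

Let $N$ consist of the absolute values of the strictly upper triangular entries of $T_1$. We use the known estimate $\|N^j\|\le\|N\|_F^j/\sqrt{j!}$; see Gil' [3]. To verify it, let $\nu_l$ be the norm of column $l$. The Cauchy–Schwarz inequality gives

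$$|N^j\mathbf e_l|^2\le\nu_l^2\sum_{i<l}|N^{j-1}\mathbf e_i|^2.$$

Induction then yields $\|N^j\|_F^2\le\sum_{l_1<\dots<l_j}\nu_{l_1}^2\cdots\nu_{l_j}^2\le\|N\|_F^{2j}/j!$ for $j\ge1$.

Fix $\rho_2\in(\rho_1,1/8)$. The entries of $T_1^k$ are bounded in modulus by those of $(\rho_1I+N)^k$, so

$$\|T_1^k\|\le\sum_{j=0}^k\binom kj\frac{\rho_1^{k-j}}{\sqrt{j!}}\le C_1\rho_2^k,\qquad C_1=\sup_{j\ge0}\frac{(\rho_2-\rho_1)^{-j}}{\sqrt{j!}}<\infty.$$

Since $|\mathbf t|\le1$,

$$\|T^k\|\le8^{-k}+C_1\rho_2^k+C_1\sum_{j=0}^{k-1}8^{-(k-1-j)}\rho_2^j\le\left(1+C_1+\frac{8C_1}{1-8\rho_2}\right)8^{-k}.\qquad\square$$

**Lemma 2.9.** *In every symmetric valley, $\|T\|_F\le1$.*

*Proof.* Take $\epsilon=0$ and $\sigma=1$, and perform one pass from $\mathbf x\in V^\perp$. Let $\Delta_i$ be the change in block $i$, and let $S_i$ be the inner product of $\mathbf v$ with the iterate after micro-step $i$. The vanishing of the partial gradient gives $M\mathbf x=(S_1\mathbf v_1;\dots;S_d\mathbf v_d)$.

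Micro-step $i$ decreases $2f$ by $\Delta_i^TH_{ii}\Delta_i\ge(1-p_i)|\Delta_i|^2$. The total decrease is at most $|\mathbf x|^2$. If $p_j$ is the largest weight, it follows that

$$|S_i-S_j|^2\le\Bigl(\sum_l|\mathbf v_l||\Delta_l|\Bigr)^2\le\sum_l|\Delta_l|^2\le\frac{|\mathbf x|^2}{1-p_j}.$$

The linear map $\mathbf x\mapsto M\mathbf x-S_j\mathbf v$ has blocks $(S_i-S_j)\mathbf v_i$, each of rank at most one. Its squared Frobenius norm is therefore at most $\sum_{i\ne j}p_i/(1-p_j)=1$. Composing this map with $\Pi$ gives $T$. □

**Lemma 2.10.** *There is an absolute constant $\rho_1\in(0,1/8)$ such that, in every symmetric valley, $T$ has at most one eigenvalue of modulus above $\rho_1$, counted with algebraic multiplicity.*

*Proof.* Otherwise there is a sequence of weight vectors, each summing to $1$ and each with two transverse zeros (counted with multiplicity), whose moduli tend to $8$. Passing to a subsequence, these zeros converge to points $z,z'$ of modulus $8$.

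Both limits are real. Indeed, for a nonreal limit we could conjugate if necessary, apply Lemma 2.6 along the sequence, and pass to a limit in (9). This would contradict Lemma 2.7.

Arrange each weight vector in decreasing order and pad it with zeros. Put $w=\zeta-1$ and $\delta=1-p_1$, and let $e_j$ denote the elementary symmetric functions of the weights. Then

$$P(\zeta)-\zeta=w^2\sum_{j\ge2}e_jw^{j-2},\qquad 0\le e_j\le e_2\delta^{j-2}.$$

The inequality follows by splitting off the two smallest indices of each monomial. A transverse zero must therefore satisfy $\delta|w|\ge1/2$. Along our sequence, $p_1$ is thus bounded away from $1$.

Pass to a further subsequence on which each $p_i$ converges to some $\bar p_i$. For $i>l$ we have $p_i\le1/l$, so

$$\prod_{i>l}(1+p_iw)=\exp\Bigl(w\sum_{i>l}p_i+O(|w|^2/l)\Bigr)\qquad(l\ge2|w|).$$

Consequently the polynomials converge locally uniformly to

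$$\bar P(\zeta)=e^{\gamma w}\prod_i(1+\bar p_iw),\qquad\gamma=1-\sum_i\bar p_i\ge0.$$

The Taylor coefficients of $\bar P$ at $1$ are nonnegative, with $\bar P(1)=\bar P'(1)=1$ and $\bar P''(1)=1-\sum_i\bar p_i^2>0$. Hence $\bar P(8)>8$, and so $z=z'=-8$.

By Hurwitz's theorem, $-8$ is a multiple zero of $\bar P(\zeta)-\zeta$. But Lemma 2.5 forces $\bar P(\zeta)-\zeta=(\zeta-1)^2(\zeta+8)/27$, for which this zero is simple. □

### 2.4 Valleys with Asymmetric Walls

Without symmetry, $\rho_\perp$ can be arbitrarily close to $1$ [8, Section 2.4.2]. Nevertheless, Theorem 2.8 makes the bound $1/8$ stable, uniformly in the dimension.

**Theorem 2.11.** *For every valley (1) and every $\sigma>0$,*

$$\rho_\perp\le\tfrac18+57C\,\|H/\sigma-\Pi\|_F,$$

*where $C$ is the constant of Theorem 2.8.*

*Proof.* Scale so that $\sigma=1$, and put $E=H-\Pi$ and $\eta=\|E\|_F$. Since $\rho_\perp<1$, we may assume $\eta\le1/8$. A subscript $0$ will refer to the symmetric valley with Hessian $H_0=\Pi$.

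Let $\hat{\mathbf v}_i\in\mathbb R^n$ be $\mathbf v_i$ padded with zeros, and put $Z=D_0^{-1/2}$. We have

$$Z^2=I+\sum_i\frac{\hat{\mathbf v}_i\hat{\mathbf v}_i^T}{1-p_i},\qquad|\Pi\hat{\mathbf v}_i|^2=p_i(1-p_i).$$

Thus $\|Z^{-1}\|\le1$ and $\|\Pi Z\|^2=\|\Pi Z^2\Pi\|\le2$.

Let a tilde denote multiplication by $Z$ on both sides. Since $E=\Pi E\Pi$ and $Z$ is block diagonal,

$$\|\tilde A-\tilde A_0\|\le\|\tilde E\|_F\le2\eta,\qquad\|\tilde H_0\|\le2.$$

The identity $\tilde A_0+\tilde A_0^T=I+\tilde H_0$ gives $\|\tilde A_0^{-1}\|\le2$, and hence $\|\tilde A^{-1}\|\le4$. Therefore

$$Z^{-1}(M-M_0)Z=\tilde A_0^{-1}(\tilde A-\tilde A_0)\tilde A^{-1}\tilde H_0-\tilde A^{-1}\tilde E$$

has norm at most $40\eta$. It follows that $\|T-T_0\|\le40\sqrt2\,\eta\le57\eta$.

On $V^\perp$, define the norm $|\mathbf x|_*=\sup_{k\ge0}8^k|T_0^k\mathbf x|$. By Theorem 2.8, $|\mathbf x|\le|\mathbf x|_*\le C|\mathbf x|$. In the induced operator norm, $T_0$ has norm at most $1/8$ and $T-T_0$ has norm at most $57C\eta$. □

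## 3 BCD Dynamics Near a Sink or Saddle with Symmetric Sides

We now take the model of [8, Section 3.1],

$$f(\mathbf x)=\frac\epsilon2(\mathbf v^T\mathbf x)^2+\frac\sigma2\bigl(|\mathbf x|^2-(\mathbf v^T\mathbf x)^2\bigr).$$

Its Hessian has the form (5) with $s=1-\epsilon/\sigma$. It has a sink when $s<1$ and a saddle when $s>1$. We assume $0<s<3$ and $s|\mathbf v_i|^2<1$ for all $i$. The latter condition says that every micro-step has a unique minimizer.

By Lemma 2.2, $M$ has exactly one positive eigenvalue, which continues the eigenvalue $1$ of the valley. Let $\rho_\perp$ be the largest modulus of the remaining eigenvalues.

### 3.1 The Worst-Case Transverse Factor

Define

$$R_3(s)=m^3,\qquad m=\frac{1+\sqrt{12/s-3}}2>1.$$

Then $s(1+m^3)=3(1+m)$. For $r\ge1$, the first condition in (8) is equivalent to $r\le R_3(s)$.

Let $R_\infty(s)$ be the least modulus of a nonreal solution of $e^{s(z-1)}=z$. In terms of the Lambert function [1], it is $|W_1(-se^{-s})|/s$.

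**Theorem 3.1.** *Fix $0<s<3$. Over all dimensions, block partitions and unit vectors $\mathbf v$ with $0<s|\mathbf v_i|^2<1$,*

$$\sup\rho_\perp=\frac1{\min\{R_3(s),R_\infty(s)\}}.$$

*For $1\le s<3$, the supremum equals $1/R_3(s)$ and is attained by three equal weights.*

*Proof.* For three weights $s/3$, each factor of $P(-m^3)$ equals $-m$. So $-R_3(s)$ is a transverse zero. For $d$ weights $s/d$, the polynomial $P$ tends locally uniformly to $e^{s(z-1)}$ as $d\to\infty$. Hurwitz's theorem then gives transverse zeros whose moduli tend to $R_\infty(s)$. This proves the lower bound.

Lemma 3.2 shows that $sR_\infty(s)>8$. For $s\ge1$ we have $m\le2$ and $sR_3(s)=3m+3-s\le8$, so the minimum is then $R_3(s)$.

For the upper bound, the case $s=1$ is Theorem 2.3. Otherwise, put $r=\min\{R_3(s),R_\infty(s)\}>1$. Lemmas 3.3 and 3.4 show that (8) holds, and that (9) has no strict solution with $0<\tau<1/3$. By Lemmas 2.5 and 2.6, weights with sum less than $s$ have no transverse zero of modulus $r$. Lemma 2.4 completes the proof. □

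### 3.2 The Limit of Many Blocks

For $Y>1$, put $X=s-\log s+\log Y$, so that $X\ge1+\log Y$. The values of $Y$ with $X<Y$ form an interval $(Y_0,\infty)$. On this interval define

$$\theta_Y=\arccos(X/Y),\qquad b=\sqrt{Y^2-X^2},\qquad F(Y)=b-\theta_Y.$$

**Lemma 3.2.** *The function $F$ increases strictly from $0$ to $\infty$. The solution of $F(Y)=2\pi$ is $Y=sR_\infty(s)$, and it exceeds $8$.*

*Proof.* As $Y$ increases, $X>1$ increases and $X/Y$ decreases. Hence $\theta_Y$ and $F=X\tan\theta_Y-\theta_Y$ increase strictly. The limits at the two ends of the interval are $0$ and $\infty$.

Write $sz=Ye^{\mathrm i\theta}$ with $0<\theta<\pi$. The equation $e^{s(z-1)}=z$ becomes

$$Y\cos\theta=X,\qquad Y\sin\theta=\theta+2\pi j,\quad j\in\mathbb Z.$$

The second equation forces $j\ge0$ and $Y>1$. The two equations therefore say that $Y>Y_0$, $\theta=\theta_Y$ and $F(Y)=2\pi j$. The smallest modulus corresponds to $j=1$.

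If this solution had $Y\le8$, then (15) would give $b=\theta+2\pi>\sqrt{55}>e^2$. Then $X>3$ and $Y^2=X^2+b^2>64$, a contradiction. □

### 3.3 Sinks

**Lemma 3.3.** *Let $0<s<1$ and $r=\min\{R_3(s),R_\infty(s)\}$. Then (8) holds. Moreover, the inequalities (9) cannot both hold strictly with $0<\theta<\pi$ and $0<\tau<1/3$.*

*Proof.* Put $Y=sr$ and $a=\log r$, so that $X=a+s$. Since $m>2$, we have $sR_3(s)=3m+3-s>8$. Together with Lemma 3.2, this gives

$$Y>8,\qquad a>\log8>2.07,\qquad X>1+\log8>3.07.$$

Also $X<Y$. This follows from Lemma 3.2 if $r=R_\infty(s)$, and from $3\log m+s<3m+3-s$ if $r=R_3(s)$.

Since $r\le R_\infty(s)$, we have $F(Y)\le2\pi$. Thus $b\le\theta_Y+2\pi<8$, and consequently

$$b\le\frac{5\pi}2-\arctan\frac Xb<\frac{5\pi}2-\arctan\frac38<7.854-0.357<7.5. \tag{17}$$

Hence $s(1+r)=s+Y\le a+2s+b<a+10$. Since $r\le R_3(s)$, this proves (8).

Suppose that (9) holds strictly. If $\theta\le\theta_Y$, then $\operatorname{Re}s(z-1)\ge X-s>0$, so $\operatorname{Im}G(\tau)\le Y\sin\theta$. The function $Y\sin\theta-\theta$ increases on $[0,\theta_Y]$. We would get $\operatorname{Im}G(\tau)-\theta\le F(Y)\le2\pi$, contrary to strictness. Therefore $\theta>\theta_Y$, and (10) gives $\varphi\ge\tau b$.

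In (11) we have $B\ge X+a^2\tau/2$, $Xa^2>13$ and $q\ge1-\tau$. Subtracting $X^2$ from (11) gives

$$b^2>13\tau+(1-\tau)r^\tau K. \tag{18}$$

There are three cases.

*Case 1: $\tau\le1/5$.* By (12), (13) and (18), $b^2>13\tau+b^2(1-\tau^2)$. Hence $b^2>65$, contrary to (17).

*Case 2: $\tau>1/5$, and either $\tau\le1/4$ or $a\ge5/2$.* By (14) and (18), $b^2>2.6+8r^\tau/\tau$. If $\tau\le1/4$, then $8r^\tau/\tau\ge32\cdot8^{1/4}>53.7$, since $8^\tau/\tau$ decreases on $(0,1/4]$. If $a\ge5/2$, then $8e^{a\tau}/\tau\ge8ea>54$. In either event $b^2>56.3>7.5^2$, contrary to (17).

*Case 3: $\tau=1/(3+\delta)$ with $0<\delta<1$, and $a<5/2$.* Now $X<3.5$, so (17) gives $Y<9$. Put

$$g(t)=t(1+e^{a/t})-s,\qquad U=g(3+\delta)=\frac{r^\tau+q}{\tau}.$$

By (8), $g(3)\ge Y$. For $t\ge3$ and $x=a/t<5/6$, we have

$$g'(t)=1+e^x(1-x)>1+e^{5/6}/6>4/3.$$

Hence $U\ge Y+4\delta/3$.

By (10), $\varphi/2\ge\pi/(2+\delta)$. Convexity of the tangent on $[0,\pi/6]$ gives

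$$\cot^2\frac\varphi2\le\tan^2\frac{\pi\delta}{4+2\delta}\le\frac{3\delta^2}{(2+\delta)^2}\le\frac\delta3.$$

Inequality (11) can be written as $Y^2\ge U^2\sin^2(\varphi/2)+B^2\cos^2(\varphi/2)$. Since $B>3$, it implies

$$\frac{8Y\delta}3<U^2-Y^2\le(Y^2-B^2)\cot^2\frac\varphi2\le\frac{(Y^2-9)\delta}3.$$

Thus $(Y-9)(Y+1)>0$, contrary to $Y<9$. □

### 3.4 Saddles

**Lemma 3.4.** *Let $1<s<3$ and $r=R_3(s)$. Then (8) holds, and (9) has no solution with $0<\theta<\pi$ and $0<\tau<1/3$.*

*Proof.* Here $1<m<2$ and $s(1+r)=3(1+m)<9$, which gives (8). Also $Y=3m+3-s<8$.

Suppose that (9) holds. If $\theta\le3\pi/8$, then $\cos\theta>3/8$ and

$$\operatorname{Re}u\ge1-3\tau+3\tau Y/8\ge Y/8.$$

Hence $\varphi\le\tan\varphi\le8\tau\sin\theta$, contrary to (10) and (15). So $\varphi>\sqrt{55}\,\tau$, and (16) applies.

We derive the opposite inequality. Put $\beta(t)=(t^{3\tau}-1)/\tau$, so that $B=\beta(m)+s$. By (11),

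$$0<K\le\frac{3m+3-\beta(m)-2s}{1-s\tau}\cdot\frac{3m+3+\beta(m)}{m^{3\tau}}. \tag{19}$$

Both factors are therefore positive. Regard $m$ and $s$ as independent variables on the right side.

The first factor increases with $m$, because $\beta'(m)=3m^{3\tau-1}\le3$. The second also increases, since its derivative is $3(m+1)(1-3\tau)m^{-3\tau-1}$. We may therefore replace $m$ by $2$.

The derivative of the first factor with respect to $s$ then has the sign of

$$\tau(9-\beta(2))-2=9\tau-1-8^\tau.$$

This expression increases on $[0,1/3]$ and vanishes at $1/3$, so it is negative. We may therefore also replace $s$ by $1$. Now (19) gives

$$(1-\tau)8^\tau K\le(7-\beta(2))(9+\beta(2))=64-(\beta(2)+1)^2,$$

contrary to (16). □

## 4 Discussion and Implications

### 4.1 Primary Conclusions

- In a symmetric quadratic valley, the approach to the limiting line is uniformly fast. Narrowness slows the drift (4), but it does not affect the bounds in Theorems 2.3 and 2.8.
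- For the sinks and saddles of Theorem 3.1, only two configurations compete for the worst case. Numerically, $R_3(s)$ and $R_\infty(s)$ cross near $s=0.98$, so a slight upward curvature of the floor already makes many blocks worse than three. No proof above uses this numerical value.
- A block diagonal change of variables preserves the spectrum of a pass. The eigenvalue bounds of Theorems 2.3 and 3.1 therefore extend to Hessians $\Lambda-\mathbf u\mathbf u^T$ with $\Lambda$ block diagonal and positive definite. The weights are then $p_i=\mathbf u_i^T\Lambda_{ii}^{-1}\mathbf u_i$, subject to the same restrictions.

### 4.2 Algorithmic Implications

It was suggested in [8, Section 4.2] that a long extrapolation step be followed by several BCD passes before the step is accepted or rejected. In the symmetric model, Theorem 2.8 shows that $\lceil\log_8(C/\delta)\rceil$ passes reduce the distance to the limiting line by a factor $\delta\in(0,1)$. This number does not depend on the dimension, the blocks, the direction or the narrowness.

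Our constant $C$ is not explicit, because Lemma 2.10 uses compactness. Finding its best value remains open.
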